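\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\Real}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathscr{F}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathbb{K}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[MLE for a Markov chain in white noise]{A short proof of Chigansky's
theorem on the Maximum Likelihood Estimator for a Markov chain in white noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A finite Markov chain is observed in white noise, and its transition rates are
positive $C^2$ functions of a scalar parameter. For an identifiable model with
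positive Fisher information, P.~Chigansky proved consistency, asymptotic
normality and convergence of moments of the Maximum Likelihood Estimator (MLE),
uniformly on compacts. We give a short proof, based on the fact that the
Hellinger affinity of the observations is submultiplicative in time, up to a
constant. It also shows that the normalized estimation error has sub-Gaussian
tails.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{The setting and the main result}
Let $S=(S_t)_{t\ge0}$ be a Markov chain with states $a_1,\dots,a_d$, initial
law $\nu$ and transition rates $\Lambda(\theta)=(\lambda_{ij}(\theta))$. The
unknown parameter $\theta$ lies in a bounded open set $\varTheta\subset\Real$.
The data are the values on $[0,T]$ of the process
$$
X_t=\int_0^t h(S_r)dr+B_t,
$$
where the Brownian motion $B$ is independent of $S$. Neither $h$ nor $\nu$
depends on $\theta$. We identify $h$ with the column vector of its values
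$h_i=h(a_i)$, and $*$ denotes transposition.

Write $\P_\theta$ for the law of $(S,X)$ and $\F^X_t$ for the filtration of $X$.
The \emph{filter} $\pi_t(\theta)$ is the vector of the probabilities
$\P_\theta(S_t=a_i|\F^X_t)$. Set $m_t(\theta):=h^*\pi_t(\theta)$. The likelihood
relative to the Wiener measure $\W$ is
\begin{equation}\label{lik}
L_T(\theta)=\exp\Big\{\int_0^T m_t(\theta)dX_t-\frac12\int_0^T m_t(\theta)^2dt\Big\},
\end{equation}
and the MLE $\hat\theta_T$ is any measurable maximizer of $L_T$ over the closure
$\bar\varTheta$.

Let $\theta_0$ be the true value of the parameter. The assumptions involve
\begin{equation}\label{gI}
\begin{aligned}
g(\theta_0,\theta)&:=\int(h^*\mu-h^*\mu')^2\,\M(d\mu,d\mu'),\\
I(\theta_0)&:=\lim_{T\to\infty}\frac1T\int_0^T\dot m_t(\theta_0)^2dt .
\end{aligned}
\end{equation}
Here $\M$ is the invariant law of the Markov process
$(\pi_t(\theta_0),\pi_t(\theta))$ under $\P_{\theta_0}$, a dot denotes the
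derivative in the parameter, and the limit is in $\P_{\theta_0}$-probability.
Lemmas \ref{lem-inv} and \ref{lem-J} show that both quantities are well defined
under \eqref{a-1} below.

\begin{thm}\label{thm}
Suppose that
\begin{enumerate}
\renewcommand{\theenumi}{a-\arabic{enumi}}
\item\label{a-1} the rates $\lambda_{ij}$, $i\ne j$, are strictly positive and
of class $C^2$ on $\bar\varTheta$;
\item\label{a-2} $\inf_{\theta_0\in\K}\inf_{\theta\in\varTheta,\,|\theta-\theta_0|\ge r}
g(\theta_0,\theta)>0$ for all $r>0$ and all compact $\K\subset\varTheta$;
\item\label{a-3} $I(\theta_0)>0$ for all $\theta_0\in\varTheta$.
\end{enumerate}
Put $\hat u_T:=\sqrt T(\hat\theta_T-\theta_0)$ and let $\xi_{\theta_0}$ have the
law $N(0,1/I(\theta_0))$. For every compact $\K\subset\varTheta$ there are
$C,c>0$ such that
\begin{equation}\label{tail}
\sup_{\theta_0\in\K}\P_{\theta_0}\big(|\hat u_T|\ge x\big)\le Ce^{-cx^2},
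\qquad x>0,\ T>0,
\end{equation}
and, for every continuous $f$ of at most polynomial growth,
\begin{equation}\label{limit}
\lim_{T\to\infty}\sup_{\theta_0\in\K}
\big|\E_{\theta_0}f(\hat u_T)-\E f(\xi_{\theta_0})\big|=0 .
\end{equation}
\end{thm}

\begin{rem}
This contains Theorem 1.1 of \cite{Ch}. Uniform consistency is \eqref{tail} with
$x=\eps\sqrt T$. Uniform asymptotic normality and convergence of moments are
\eqref{limit} with bounded $f$ and with $f(u)=|u|^p$, $p>0$. In \cite{Ch} it is
also assumed that the limit in \eqref{gI} exists and that
$\E_{\theta_0}\dot m_t(\theta_0)^2\to I(\theta_0)$ uniformly on compacts. We need
neither assumption. The vector $\nu$ may have zero entries, and $\varTheta$ need
not be an interval.
\end{rem}

\subsection{Earlier work and the present approach}
In discrete time, consistency and asymptotic normality of the MLE for hidden
Markov models are due to L.~Baum and T.~Petrie \cite{BP}, B.~Leroux \cite{L} and
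P.~Bickel, Y.~Ritov and T.~Ryd\'en \cite{BRR}. The continuous time theorem was
proved by P.~Chigansky \cite{Ch}, who checked the conditions of a general theorem
of I.~Ibragimov and R.~Khasminskii \cite{IH}.

The hard condition is the decay of the Hellinger affinity. In \cite{Ch} it is
derived from a law of large numbers with moment bounds of every order, each with
the right dependence on $\theta-\theta_0$. This takes three results of
\cite{ChVH} on the stochastic flow of the filter, a decorrelation estimate for
products of arbitrary length, and an induction on the order of the moment.

We know of no later proof of the whole theorem. R.~Khasminskii and Yu.~Kutoyants
\cite{KK} study a one-step estimator for a chain with two states and sufficiently
large rates. Y.~Cheng \cite{Cheng} proves local asymptotic normality for hidden
switching diffusions, together with bounds on two derivatives of the filter like
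those in Lemma \ref{lem-filter}. A local expansion, however, does not control the
tails of the global maximizer.

Our proof avoids the moment bounds for time averages beyond the variance. The
affinity is submultiplicative up to a constant (Lemma \ref{lem-sub}), so it is
enough to make it small at \emph{one} time of order $(\theta-\theta_0)^{-2}$. A
weak law of large numbers does that. The necessary properties of the filter
follow from a maximum principle for ordinary differential equations, and the
theorem of \cite{IH} is replaced by two applications of the fundamental theorem
of calculus. Besides basic stochastic calculus and the filtering equations, we
use only the existence of an invariant law for a Feller process on a compact
space and the central limit theorem for It\^o integrals.

Several ingredients are borrowed. For independent observations the affinity is
multiplicative, a fact central to L.~Le Cam's work on rates of estimation
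\cite{LC}. The upper bound in \eqref{sandwich} is an analogue of the upper
factorization used in hypothesis testing by F.~Hiai, M.~Mosonyi and T.~Ogawa
\cite{HMO}. The maximum principle with the rates \eqref{rates} was applied to
filter stability in \cite{BCL}, and the cancellation of the noise in logarithmic
coordinates is used in \cite{CF}. We apply both to the derivatives in $\theta$.
Negative moments of the filter appear in \cite{ChVH,Ch}, and Lemma \ref{lem-inv}
shortens the restarting argument of \cite{Ch}. The use of the power $3/4$ in
Lemma \ref{lem-tail} follows A.~Borovkov's treatment of independent samples
\cite{Bo}.

Section \ref{sec-aff} deals with the affinity and Section \ref{sec-proof}
completes the proof. An example and some comments follow in Sections
\ref{sec-ex} and \ref{sec-dis}.

\subsection*{Notations and conventions}
Condition \eqref{a-1} is in force throughout. As usual, a $C^2$ function on
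$\bar\varTheta$ is the restriction of a $C^2$ function on a neighbourhood. Using
a cutoff, we extend the rates to all $\theta\in\Real$ so that they are bounded
together with two derivatives and
$$
\lambda_{ij}(\theta)\ge\gamma>0,\qquad i\ne j .
$$
Entries of vectors are marked by superscripts and
$\osc x:=\max_ix^i-\min_ix^i$. For a vector or a matrix, $|\cdot|$ is the sum of
the absolute values of the entries. The $L^p$ norm of a random variable is
$\|\cdot\|_p$. Positive constants $C,c$ may change from line to line. They never
depend on time, $\theta_0$ or $\theta$, but in Section \ref{sec-main} they may
depend on $\K$.

\section{The Hellinger affinity}\label{sec-aff}

We recall the filtering equations (see \cite[Ch.~7--9]{LS} and
\cite[Ch.~3]{BC}), omitting the argument $\theta$. One has $L_t=|\rho_t|$ and
$\pi_t=\rho_t/|\rho_t|$, where
\begin{align}
d\rho_t&=\Lambda^*\rho_tdt+\diag(h)\rho_tdX_t,\qquad \rho_0=\nu,\label{zakai}\\
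d\pi^i_t&=(\Lambda^*\pi_t)^idt+\pi^i_t(h_i-m_t)(dX_t-m_tdt).\label{wonham}
\end{align}
The innovation $\bar B_t:=X_t-\int_0^tm_s(\theta_0)ds$ is an $\F^X_t$-Brownian
motion under $\P_{\theta_0}$.

Clark's substitution $\rho^i_t=e^{h_iX_t-h_i^2t/2}y^i_t$ (see \cite{Cl}) turns
\eqref{zakai} into a linear ordinary differential equation for $y$, with
continuous coefficients that are positive off the diagonal. We always use this
pathwise solution. Thus $\rho_t=\Phi_{s,t}\rho_s$, where the matrix
$\Phi_{s,t}(\theta)$ has positive entries for $t>s$, is of class $C^2$ in
$\theta$, and is determined by the increments of $X$ on $[s,t]$. Moreover, for
$0<s\le t$,
\begin{equation}\label{logrho}
\log\frac{\rho^i_t}{\rho^i_s}=\int_s^t\sum_j\lambda_{ji}\frac{\rho^j_r}{\rho^i_r}\,dr
+h_i(X_t-X_s)-\frac{h_i^2}2(t-s).
\end{equation}

The likelihood ratio and the Hellinger affinity are
$$
Z_t(\theta):=\frac{L_t(\theta)}{L_t(\theta_0)},\qquad
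A_t=A_t(\theta_0,\theta):=\E_{\theta_0}\sqrt{Z_t(\theta)}
=\E_\W\sqrt{L_t(\theta_0)L_t(\theta)} .
$$
Since $\sqrt{Z_t}$ is a $\P_{\theta_0}$-supermartingale, $A_t$ is nonincreasing
and $A_t\le1$.

\begin{lem}\label{lem-sub}
For every compact $U\subset\Real$ there is a constant $C_0$ such that
$$
A_{s+t}\le C_0A_sA_t,\qquad s,t\ge0,\quad\theta_0,\theta\in U .
$$
\end{lem}

\begin{proof}
Since $L_{s+t}=|\Phi_{s,s+t}\rho_s|$ and all entries are nonnegative,
\begin{equation}\label{sandwich}
|\Phi_{s,s+t}|\min_j\rho^j_s\le L_{s+t}\le|\Phi_{s,s+t}|\,L_s .
\end{equation}
Under $\W$ the pair $(\Phi_{s,s+t}(\theta_0),\Phi_{s,s+t}(\theta))$ is
independent of $\F^X_s$, and its law does not depend on $s$. Put
$\tilde A_t:=\E_\W\sqrt{|\Phi_{0,t}(\theta_0)|\,|\Phi_{0,t}(\theta)|}$. The upper
bound in \eqref{sandwich} gives $A_{s+t}\le A_s\tilde A_t$. The lower bound with
$s=1$ gives
$$
c_0\tilde A_t\le A_{1+t}\le A_t,\qquad
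c_0:=\E_\W\min_{\theta\in U}\min_j\rho^j_1(\theta).
$$
The minimum is positive by continuity and compactness, so we can take
$C_0=1/c_0$.
\end{proof}

Iterating the lemma, we obtain for any $\tau>0$
\begin{equation}\label{iterate}
C_0A_\tau\le e^{-1}\quad\Longrightarrow\quad
A_T\le e^{-\lfloor T/\tau\rfloor}\le e^{1-T/\tau}\quad\text{for all }T\ge0 .
\end{equation}
To find such a $\tau$, note that $\log Z_t=N_t-V_t/2$, where
$$
N_t:=\int_0^t\big(m_s(\theta)-m_s(\theta_0)\big)d\bar B_s,\qquad
V_t:=\int_0^t\big(m_s(\theta)-m_s(\theta_0)\big)^2ds .
$$
Both $Z_t$ and $\sqrt{Z_t}\,e^{V_t/8}=e^{N_t/2-V_t/8}$ have mean one. Split the
expectation of $\sqrt{Z_t}$ according to whether $V_t\ge x$, and use the
Cauchy--Schwarz inequality on $\{V_t<x\}$. This gives
\begin{equation}\label{onetime}
A_t\le e^{-x/8}+\P_{\theta_0}(V_t<x)^{1/2},\qquad x>0 .
\end{equation}
So a weak law of large numbers for $V_t$ will suffice.

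\section{The proof}\label{sec-proof}

\subsection{Preliminary results}
We start with the maximum principle.

\begin{lem}\label{lem-max}
Let $x_t\in\Real^d$, $t\ge s$, be a $C^1$ solution of
\begin{equation}\label{ode}
\frac{d}{dt}x^i_t=\sum_{j\ne i}q_{ij}(t)(x^j_t-x^i_t)+f^i_t,
\end{equation}
where $f$ is continuous and $q_{ij}(t)\ge\gamma\mu^j_t$ for some probability
vectors $\mu_t$. Then
$$
\osc x_t\le e^{-\gamma(t-s)}\osc x_s+\int_s^te^{-\gamma(t-r)}|f_r|dr .
$$
\end{lem}

\begin{proof}
The function $\osc x_t$ is locally Lipschitz. At a point $t$ of
differentiability, its derivative equals that of $x^i-x^k$, where $x^i_t$ is a
largest and $x^k_t$ a smallest entry. The derivative is therefore at most
$$
\gamma\sum_j\mu^j_t(x^j_t-x^i_t)-\gamma\sum_j\mu^j_t(x^j_t-x^k_t)+|f_t|
=-\gamma\osc x_t+|f_t| .
$$
Integrating this inequality proves the claim.
\end{proof}

In the next lemma the filter need not match the law of $X$. In particular, the
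lemma applies under $\W$ and under every $\P_{\theta_0}$.

\begin{lem}\label{lem-filter}
Let $dX_t=\beta_tdt+dB_t$, where $\beta$ is progressively measurable and
$|\beta_t|\le\max_i|h_i|$. The following bounds are uniform in $\beta$, $\nu$ and
$\theta\in\Real$.

{\rm(i)} If $\tilde\pi$ solves \eqref{wonham} starting from the uniform
distribution at time $s\ge1$, then
$\E|\tilde\pi_t-\pi_t|\le Ce^{-\gamma(t-s)}$ for $t\ge s$.

{\rm(ii)} $\|\dot m_t\|_p+\|\ddot m_t\|_p\le C_p$ for all $t\ge0$ and $p\ge1$.
\end{lem}

\begin{proof}
We first show that $R_t:=\max_i1/\pi^i_t$ satisfies
\begin{equation}\label{neg}
\|R_t\|_p\le C_p,\qquad t\ge1 .
\end{equation}
Equation \eqref{wonham} can be written as
$d\pi^i_t=k_tdt+\pi^i_t\big(\alpha_tdt+(h_i-m_t)dB_t\big)$, with bounded
$\alpha$ and $k_t:=\gamma\pi^i_t+\sum_{j\ne i}\lambda_{ji}\pi^j_t\ge\gamma$.
Variation of constants on $[t-1,t]$ gives
$$
\pi^i_t\ge c\int_{t-1}^te^{G_t-G_s}ds,\qquad G_t:=\int_0^t(h_i-m_r)dB_r .
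$$
By Jensen's inequality,
$\E(\pi^i_t)^{-p}\le c^{-p}\int_{t-1}^t\E e^{-p(G_t-G_s)}ds$. As $h_i-m_r$ is
bounded, \eqref{neg} follows.

The last two terms of \eqref{logrho} depend neither on the initial condition nor
on $\theta$. They disappear when we compare two solutions or differentiate in
$\theta$. In each case we shall get \eqref{ode} with the rates
\begin{equation}\label{rates}
q_{ij}(t):=\lambda_{ji}\pi^j_t/\pi^i_t\ge\gamma\pi^j_t .
\end{equation}
Below $\bar x$ stands for the average $\sum_i\pi^ix^i$.

(i) Let $\tilde\rho$ solve \eqref{zakai} from
$\tilde\rho_s=|\rho_s|(1,\dots,1)^*$, so that
$\tilde\pi=\tilde\rho/|\tilde\rho|$, and put $z^i:=\tilde\rho^i/\rho^i$. Then
$z^i_s=1/\pi^i_s$, and $z^i_t\ge1$ by positivity of $\Phi_{s,t}$. By
\eqref{logrho}, $z$ solves \eqref{ode} with $f=0$. Since
$\tilde\pi^i-\pi^i=\pi^i(z^i-\bar z)/\bar z$, Lemma \ref{lem-max} yields
$$
|\tilde\pi_t-\pi_t|\le\osc z_t\le R_se^{-\gamma(t-s)},
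$$
and it remains to use \eqref{neg}.

(ii) Put $v^i:=\partial_\theta\log\rho^i$ and $w^i:=\partial^2_\theta\log\rho^i$.
The triple $(\rho,\dot\rho,\ddot\rho)$ solves a linear SDE with bounded
coefficients, so each of its moments is bounded on $[0,1]$. The same is true of
$1/L_t$, by \eqref{lik}. As $m_t=h^*\rho_t/L_t$, this proves (ii) for $t\le1$. It
also bounds the moments of $v_1$ and $w_1$, because $1/\rho^i_1\le R_1/L_1$.

For $t\ge1$, differentiate \eqref{logrho} once and then twice in $\theta$. We
find that $v$ and $w$ solve \eqref{ode}, with $f^i$ equal, respectively, to
$$
\sum_j\frac{\pi^j}{\pi^i}\dot\lambda_{ji}\qquad\text{and}\qquad
\sum_j\frac{\pi^j}{\pi^i}\Big(\ddot\lambda_{ji}+2\dot\lambda_{ji}(v^j-v^i)
+\lambda_{ji}(v^j-v^i)^2\Big).
$$
These terms are bounded by $CR_t$ and $CR_t(1+\osc v_t)^2$. By Lemma
\ref{lem-max}, Minkowski's inequality and \eqref{neg}, each moment of $\osc v_t$
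is bounded on $[1,\infty)$. With H\"older's inequality, the same then follows for
$\osc w_t$. Finally,
$$
\dot\pi^i=\pi^i(v^i-\bar v),\qquad
\ddot\pi^i=\pi^i\Big(w^i-\bar w+(v^i-\bar v)^2-\sum_j\pi^j(v^j-\bar v)^2\Big),
$$
so $|\dot\pi|\le\osc v$ and $|\ddot\pi|\le\osc w+2(\osc v)^2$.
\end{proof}

\begin{lem}\label{lem-inv}
For all $\theta_0,\theta\in\Real$, the pair $(\pi_t(\theta_0),\pi_t(\theta))$ is
Markov under $\P_{\theta_0}$, with exactly one invariant law $\M$. Moreover,
\begin{equation}\label{lln}
\E_{\theta_0}\big(V_T/T-g(\theta_0,\theta)\big)^2\le C/T .
\end{equation}
\end{lem}

\begin{proof}
Substituting $dX_t=d\bar B_t+m_t(\theta_0)dt$ in \eqref{wonham} gives a closed
SDE for the pair, with polynomial coefficients. To realize its solution from a
point $(\mu,\mu')$, give $S_0$ the law $\mu$ and start the two filters from $\mu$
and $\mu'$. The solution stays in a product of two simplices, which is compact.
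Hence the pair is a Feller process and has an invariant law $\M$. Let
$\mathcal P_t$ be its semigroup.

Take a Lipschitz function $f$ and $t\ge1$, and restart both filters from the
uniform distribution at time $t$. By Lemma \ref{lem-filter}(i),
$$
\big|\mathcal P_{2t}f(\mu,\mu')
-\E f\big(\tilde\pi_{2t}(\theta_0),\tilde\pi_{2t}(\theta)\big)\big|
\le C_fe^{-\gamma t}.
$$
The restarted filters depend only on the increments of $X$ after $t$.
Conditioning on $S_t$, we see that the last expectation equals
$\mu^*e^{t\Lambda(\theta_0)}\psi$, where the vector $\psi$ does not depend on
$(\mu,\mu')$ and $|\psi^i|\le\sup|f|$. Lemma \ref{lem-max} with
$q_{ij}=\lambda_{ij}(\theta_0)$ gives
$\osc(e^{t\Lambda(\theta_0)}\psi)\le2e^{-\gamma t}\sup|f|$. So any two values of
$\mathcal P_{2t}f$ differ by at most $C_fe^{-\gamma t}$. Since
$\int\mathcal P_tf\,d\M=\int f\,d\M$, it follows that
$$
\sup\Big|\mathcal P_tf-\int f\,d\M\Big|\le C_fe^{-\gamma t/2},\qquad t\ge0,
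$$
where $C_f$ depends on $f$ only through $\sup|f|$ and its Lipschitz constant.
This determines $\M$.

Now take $f(\mu,\mu')=(h^*\mu-h^*\mu')^2-g(\theta_0,\theta)$ and put
$f_t:=f(\pi_t(\theta_0),\pi_t(\theta))$. By the Markov property,
$|\E_{\theta_0}f_sf_t|\le Ce^{-\gamma|t-s|/2}$. Integration over $[0,T]^2$ gives
\eqref{lln}.
\end{proof}

To treat close and distant values of the parameter together, introduce the
divided difference of $m_t$ and its mean square:
$$
D_t(\theta):=\int_0^1\dot m_t\big(\theta_0+r(\theta-\theta_0)\big)dr,\qquad
J_T(\theta_0,\theta):=\frac1T\int_0^TD_t(\theta)^2dt .
$$
Then $V_T=T(\theta-\theta_0)^2J_T$ and $D_t(\theta_0)=\dot m_t(\theta_0)$. By
Lemma \ref{lem-filter}(ii), both $D_t$ and $\dot m_t$ are bounded in
$L^2(\P_{\theta_0})$, and
\begin{equation}\label{lip}
\|D_t(\theta)-D_t(\theta')\|_2+\|\dot m_t(\theta)-\dot m_t(\theta')\|_2
\le C|\theta-\theta'| .
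\end{equation}

\begin{lem}\label{lem-J}
There is a continuous function $J$ on $\Real^2$, equal to
$g(\theta_0,\theta)/(\theta-\theta_0)^2$ off the diagonal, such that
\begin{equation}\label{J}
\E_{\theta_0}\big|J_T(\theta_0,\theta)-J(\theta_0,\theta)\big|\le CT^{-1/6},
\qquad\theta_0,\theta\in\Real,\ T>0 .
\end{equation}
In particular, $I(\theta_0)$ exists and equals $J(\theta_0,\theta_0)$.
\end{lem}

\begin{proof}
Define $J$ off the diagonal by the stated formula. By \eqref{lip} and
\eqref{lln},
\begin{align*}
\E_{\theta_0}|J_T(\theta_0,\theta)-J_T(\theta_0,\theta')|&\le C|\theta-\theta'|,\\
\E_{\theta_0}|J_T(\theta_0,\theta')-J(\theta_0,\theta')|
&\le C(\theta'-\theta_0)^{-2}T^{-1/2},\qquad\theta'\ne\theta_0 .
\end{align*}
Letting $T\to\infty$ shows that $J(\theta_0,\cdot)$ is $C$-Lipschitz on
$\Real\setminus\{\theta_0\}$. Extend it to $\theta_0$ by continuity. Given
$\theta$ and $\eps>0$, choose $\theta'=\theta\pm\eps$ with
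$|\theta'-\theta_0|\ge\eps$. The left side of \eqref{J} is then at most
$C(\eps+\eps^{-2}T^{-1/2})$, and we take $\eps=T^{-1/6}$.

By \eqref{J}, $J$ is the uniform limit of the functions
$\E_\W\big[L_T(\theta_0)J_T(\theta_0,\theta)\big]$. Each of them is continuous,
because for fixed $T$ the integrand is continuous in $(\theta_0,\theta)$ and, by
Lemma \ref{lem-filter}(ii), bounded in $L^2(\W)$.
\end{proof}

\subsection{The proof of Theorem \ref{thm}}\label{sec-main}
Assume \eqref{a-1}--\eqref{a-3} and fix a compact $\K\subset\varTheta$. The
continuous function $J$ is positive on $\K\times\bar\varTheta$, by \eqref{a-2}
off the diagonal and by \eqref{a-3} on it. Hence
$$
J\ge\kappa>0\quad\text{on }\K\times U,
$$
where $U$ is the closed $\delta$-neighbourhood of $\bar\varTheta$ for some
$\delta>0$. The set $U$ is a finite union of compact intervals. From now on
$\theta_0\in\K$.

\begin{lem}\label{lem-aff}
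There is $b>0$, independent of $\theta_0$, such that
$A_T(\theta_0,\theta)\le e^{1-T(\theta-\theta_0)^2/b}$ for all $\theta\in U$ and
$T>0$.
\end{lem}

\begin{proof}
We may assume $\theta\ne\theta_0$. Put $\tau:=b/(\theta-\theta_0)^2$, so that
$V_\tau=bJ_\tau$ and $\tau\ge b/(\diam U)^2$. By \eqref{onetime} with
$x=b\kappa/2$, Markov's inequality and \eqref{J},
$$
A_\tau\le e^{-b\kappa/16}+\P_{\theta_0}\big(|J_\tau-J|>\kappa/2\big)^{1/2}
\le e^{-b\kappa/16}+Cb^{-1/12},
$$
where $C$ does not depend on $b$. Choose $b$ so large that the right side is at
most $1/(eC_0)$, and apply \eqref{iterate}.
\end{proof}

The two remaining steps use the score
$\ell_T(\theta):=\partial_\theta\log L_T(\theta)$. By \eqref{lip}, the difference
quotients of $m$ converge to $\dot m$ in $L^2(dt\times\P_{\theta_0})$ on $[0,T]$.
So \eqref{lik} gives, for each $\theta$, almost surely,
\begin{equation}\label{score}
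\ell_T(\theta)=\int_0^T\dot m_t(\theta)\big(dX_t-m_t(\theta)dt\big).
\end{equation}
Under $\P_\theta$ the integrator is a Brownian motion, and therefore
$\E_\theta\ell_T(\theta)^2\le CT$.

\begin{lem}\label{lem-tail}
The bound \eqref{tail} holds.
\end{lem}

\begin{proof}
The set $U_x:=\{\theta\in U:\sqrt T|\theta-\theta_0|\ge x\}$ is a disjoint union
of compact intervals, and it has at most one component more than $U$. Let
$\theta_1,\dots,\theta_n$ be their left endpoints. Since
$Z_T(\hat\theta_T)\ge Z_T(\theta_0)=1$, on the event $\{|\hat u_T|\ge x\}$ we
have
\begin{equation}\label{sup}
1\le\sup_{U_x}Z_T^{3/4}\le\sum_{k=1}^nZ_T(\theta_k)^{3/4}
+\int_{U_x}Z_T(\theta)^{3/4}|\ell_T(\theta)|\,d\theta .
\end{equation}
For $\F^X_T$-measurable $Y\ge0$, the Cauchy--Schwarz inequality gives
$$
\E_{\theta_0}\big[Z_T(\theta)^{3/4}Y\big]
\le\big(\E_{\theta_0}Z_T(\theta)^{1/2}\big)^{1/2}
\big(\E_{\theta_0}Z_T(\theta)Y^2\big)^{1/2}
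=A_T^{1/2}\big(\E_\theta Y^2\big)^{1/2}.
$$
Take expectations in \eqref{sup} and use this with $Y=1$ and
$Y=|\ell_T(\theta)|$. By Lemma \ref{lem-aff} and the substitution
$u=\sqrt T(\theta-\theta_0)$,
\[
\P_{\theta_0}\big(|\hat u_T|\ge x\big)
\le Ce^{-x^2/(2b)}+C\int_{|u|\ge x}e^{-u^2/(2b)}du\le Ce^{-x^2/(2b)} .\qedhere
\]
\end{proof}

\begin{lem}\label{lem-lin}
Let $\Delta_T:=T^{-1/2}\int_0^T\dot m_t(\theta_0)d\bar B_t$. Then
$\hat u_T-\Delta_T/I(\theta_0)\to0$ in $\P_{\theta_0}$-probability, uniformly in
$\theta_0\in\K$.
\end{lem}

\begin{proof}
Write $I=I(\theta_0)\ge\kappa$ and $\theta=\theta_0+u/\sqrt T$, and define the
$C^1$ function $\eta_T$ by
\begin{equation}\label{lan}
\log Z_T(\theta)=u\Delta_T-\tfrac12Iu^2+\eta_T(u).
\end{equation}
Since $dX_t-m_t(\theta)dt=d\bar B_t-uT^{-1/2}D_t(\theta)dt$, formula
\eqref{score} gives
$$
\eta_T'(u)=\frac1{\sqrt T}\int_0^T\big(\dot m_t(\theta)-\dot m_t(\theta_0)\big)d\bar B_t
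-u\Big(\frac1T\int_0^T\dot m_t(\theta)D_t(\theta)dt-I\Big).
$$
Let $|u|\le x$ and $T\ge1$. By \eqref{lip}, both $\dot m_t(\theta)$ and
$D_t(\theta)$ are within $Cx/\sqrt T$ of $\dot m_t(\theta_0)$ in $L^2$. The It\^o
isometry and \eqref{J} on the diagonal thus yield
$\E_{\theta_0}|\eta'_T(u)|\le C_xT^{-1/6}$. As $\eta_T(0)=0$,
$$
\E_{\theta_0}\sup_{|u|\le x}|\eta_T(u)|
\le\int_{-x}^x\E_{\theta_0}|\eta_T'(u)|du\le C_xT^{-1/6}.
$$

Put $\tilde u_T:=\Delta_T/I$, and take $T$ so large that the closed
$x/\sqrt T$-neighbourhood of $\K$ lies in $\varTheta$. If $|\hat u_T|\le x$ and
$|\tilde u_T|\le x$, the value of \eqref{lan} at $\hat u_T$ is at least its value
at $\tilde u_T$. Hence
$$
\tfrac12I(\hat u_T-\tilde u_T)^2\le\eta_T(\hat u_T)-\eta_T(\tilde u_T)
\le2\sup_{|u|\le x}|\eta_T(u)| .
$$
The complementary event has probability at most $C/x^2$, by \eqref{tail} and
$\E_{\theta_0}\Delta_T^2\le C$. Therefore
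$$
\P_{\theta_0}\big(|\hat u_T-\tilde u_T|>\eps\big)\le Cx^{-2}+C_x\eps^{-2}T^{-1/6}.
$$
Let $T\to\infty$ and then $x\to\infty$.
\end{proof}

It remains to deduce \eqref{limit}. We use the central limit theorem for It\^o
integrals (see e.g.\ \cite[Proposition 1.20]{K}): if the quadratic variations of
a sequence of integrals with respect to Brownian motions converge in probability
to a constant $\sigma^2$, then the integrals converge in law to $N(0,\sigma^2)$.

Let $T_n\to\infty$ and $\theta_n\to\theta_*$ in $\K$, and take $\theta_n$ as the
true value. The quadratic variation of $\Delta_{T_n}$ is
$J_{T_n}(\theta_n,\theta_n)$, which tends to $I(\theta_*)$ in probability by
Lemma \ref{lem-J}. By Lemma \ref{lem-lin}, $\hat u_{T_n}$ converges in law to
$\xi_{\theta_*}$. The variables $f(\hat u_{T_n})$ are uniformly integrable by
\eqref{tail}, so $\E_{\theta_n}f(\hat u_{T_n})\to\E f(\xi_{\theta_*})$. Also
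$\E f(\xi_{\theta_n})\to\E f(\xi_{\theta_*})$, since $I$ is continuous and
positive. As $\K$ is compact, this proves \eqref{limit} and the theorem. \qed

\section{An example}\label{sec-ex}

Lemma \ref{lem-J} also shortens the verification of the assumptions in the
example of \cite{Ch}. The chain switches between $0$ and $1$ at rate $\theta$ in
each direction, $h(a)=a$, and $\bar\varTheta\subset(0,\infty)$. We take the
argument used there for the Fisher information and apply it to the difference of
two filters. This gives \eqref{a-2} and \eqref{a-3} at once.

Let $p_t$ and $q_t$ be the probabilities of state $1$ in the stationary pair of
filters with parameters $\theta_0$ and $\theta$, and put $\zeta_t:=q_t-p_t$. Then
$\|\zeta_t\|_2^2=g(\theta_0,\theta)$ and, by \eqref{wonham},
\begin{align*}
dp_t&=\theta_0(1-2p_t)dt+p_t(1-p_t)d\bar B_t,\\
d\zeta_t&=(\theta-\theta_0)(1-2p_t)dt-\big(2\theta+q_t(1-q_t)\big)\zeta_tdt
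+(1-p_t-q_t)\zeta_td\bar B_t .
\end{align*}
Integrating the second equation over $[0,1]$ and taking $L^2$ norms, we get
$$
|\theta-\theta_0|\,\Big\|\int_0^1(1-2p_t)dt\Big\|_2
\le(2\theta+4)\sqrt{g(\theta_0,\theta)} .
$$
Since $\E(1-2p_t|p_0)=e^{-2\theta_0t}(1-2p_0)$, the norm on the left is at least
$e^{-2\theta_0}\|1-2p_0\|_2$. This number is positive, because $p\equiv1/2$ does
not solve the first equation. It does not depend on $\theta$, because the law of
$p_0$ is the limit law of the filter with the true parameter. So
$J(\theta_0,\cdot)$ is bounded away from zero on
$\bar\varTheta\setminus\{\theta_0\}$. By continuity, $J$ has a positive minimum
on $\K\times\bar\varTheta$ for every compact $\K\subset\varTheta$, and both
assumptions follow.

\section{A discussion}\label{sec-dis}

Lemma \ref{lem-sub} relies only on the positivity of the linear flow
\eqref{zakai} and the independence of Wiener increments. It is the reason why the
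slow rate in \eqref{J} leads to the Gaussian bound \eqref{tail}: any uniform rate
would do.

The restrictions on the model enter at identifiable places. The positivity of
all the rates is used in \eqref{neg} and in the applications of Lemma
\ref{lem-max}. The noise drops out of the derivatives of \eqref{logrho} because
$h$ does not depend on $\theta$. A scalar parameter allows us to use divided
differences and to bound a supremum by the integral of one derivative. We have
not tried to relax these restrictions, which are also those of \cite{Ch}.

\end{document}
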